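# A qualitative characterization of probabilistic consequence relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive probabilistic consequence from conditions that make no mention of probability. Consider a total ranking of the finite nonempty sets of sentences of a classical propositional language. Suppose it respects substitution and one-premise classical entailment, and is preserved under conjunction and disjunction with sets in a disjoint vocabulary. We show that if it makes one particular strict comparison between lotteries, it makes every strict comparison made by Knight's probabilistic measure of consistency. Hence, if the sets a logic refutes form an initial segment of a ranking of this kind, there are three possibilities. Every refuted set has an inconsistent subset with at most four members; or every unrefuted set splits into at most four consistent parts; or refutation follows a probability threshold strictly between 0 and 1, except perhaps at the threshold itself. The number four is optimal in both places. Within the third case, the classical negation rule yields Égré and Ripley's symmetric consequence relations, while the maximal transitive logics are their preservation relations, in each case up to the treatment of the threshold itself.

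## 1 Introduction

A logic for uncertain reasoning can be reached from two sides. We can begin with a theory of uncertainty and ask which arguments it licenses, or we can lay down conditions on validity and ask what meets them. Probabilistic consequence has mostly been studied in the first way (Adams 1998; Knight 2002; Paris 2004; Égré and Ripley 2024). That leaves open whether the resulting logics have any claim on someone who has not already accepted the probability calculus.

Take a reasoner who believes of each ticket in a large lottery that it will lose. There are at least three grounds on which we might tolerate her inconsistency. It takes many of her beliefs to reach a contradiction. Her beliefs divide into a few consistent fragments (Schotch and Jennings 1980). And a single probability distribution makes each of her beliefs very likely (Knight 2002). The first two explanations use only logic and counting. The third seems to need much more.

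Égré and Ripley (2024) develop the third explanation for arguments with multiple premises and conclusions. They obtain two families of nonclassical logics. Their *preservation* relations are reflexive and transitive. Their *symmetric* relations obey the classical rules for negation, and form a chain that approaches classical logic gradually. They regard such a gradual approach as a natural desideratum, and they close by leaving open which relation to favor. We ask the question that lies behind both points: what other candidates could there be?

Our answer has two parts. The first concerns rankings. A chain of logics ranks sets of sentences by how soon they are refuted. We require that this ranking be compositional: conjoining or disjoining two sets with the same unrelated material must not reverse their order. We then require one strict comparison. Believing that every ticket loses in one five-ticket lottery must rank below believing this in four twenty-ticket lotteries. Theorem 9 shows that such a ranking agrees with every strict comparison made by Knight's measure. No numerical degrees are assumed, and no additivity, continuity, Archimedean or cancellation axiom.

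The second part concerns single logics. We call a logic *separable* if it meets the corresponding no-reversal condition. Theorem 13 shows that the three explanations above then exhaust the possibilities, and that the first two cannot count past four. Once a separable logic goes beyond these two bounds, it has a probability threshold. Adding the negation rule gives symmetric consequence (Theorem 16). Asking instead for a maximal transitive logic gives preservation consequence (Corollary 21).

The nearest precedents derive probabilities for single sentences. Cox (1946) also starts from compositionality, but the rigorous version in Paris (1994) uses real values together with continuity and density assumptions, and some supplement of this kind is needed (Halpern 1999). Kraft, Pratt and Seidenberg (1959) and Scott (1964) characterize comparative probability by an infinite family of cancellation axioms. Van Horn (2017) is closest to us in spirit, since his requirements are drawn from propositional logic. He obtains one particular probability function, which counts valuations, whereas we obtain a notion that quantifies over all distributions. Mathematically, our problem resembles that of describing the monotone multiplicative parameters of graphs, which has infinitely many solutions (Fritz 2017; Zuiddam 2019). Uniqueness here comes from having two connectives.

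Two limitations should be stated at once. We keep the language classical and build in classical entailment between single sentences. And our basic conditions do not settle every case that lies exactly on a rational threshold. A further condition settles these cases, and we show that some further condition is needed.

Section 2 sets up the framework. Section 3 proves the theorem on rankings, and Section 4 applies it to single logics. Sections 5 and 6 treat symmetric and preservation consequence. Section 7 tests the assumptions, and Section 8 concludes.

## 2 Logics, sets and tables

### 2.1 Language and logics

Our language is that of classical propositional logic, with countably many atoms. An *argument* $\Gamma\succ\Delta$ is a pair of finite, possibly empty, sets of sentences. Elsewhere, sets of sentences are finite and nonempty. 'Entails' and 'consistent' always have their classical meanings.

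**Definition 1.** A *logic* is a set $\vdash$ of arguments such that:

- if $\Gamma\vdash\Delta$, then $e\Gamma\vdash e\Delta$ for every substitution $e$;
- if $\Gamma\vdash\Delta$, each member of $\Gamma$ is entailed by a member of $\Gamma'$, and each member of $\Delta$ entails a member of $\Delta'$, then $\Gamma'\vdash\Delta'$.

It *refutes* $\Sigma$ if $\Sigma\vdash\emptyset$, and otherwise *tolerates* $\Sigma$.

The second clause includes monotonicity. We assume neither reflexivity nor transitivity.

The main examples come from Égré and Ripley (2024). Let $\alpha$ be an interval $[t,1]$ or $(t,1]$ containing 1 and not 0. An argument $\Gamma\succ\Delta$ belongs to the *preservation* relation $\mathsf P_\alpha$ unless some probability distribution $P$ has $P(\gamma)\in\alpha$ for all $\gamma\in\Gamma$ and $P(\delta)\notin\alpha$ for all $\delta\in\Delta$. The *symmetric* relation $\mathsf S_\alpha$ is defined likewise, with $P(\neg\delta)\in\alpha$ in place of $P(\delta)\notin\alpha$. Both are logics, since distributions respect entailment and $P\circ e$ is a distribution whenever $P$ is.

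**Definition 2.** We write $\Sigma\le\Theta$ if, for some substitution $e$, each member of $e\Theta$ is entailed by a member of $\Sigma$. We write $\Sigma\equiv\Theta$ if both $\Sigma\le\Theta$ and $\Theta\le\Sigma$. After renaming atoms so that $\Sigma$ and $\Theta$ share none, we put
$$\Sigma\wedge\Theta=\{\sigma\wedge\theta\mid\sigma\in\Sigma,\ \theta\in\Theta\},\qquad \Sigma\vee\Theta=\{\sigma\vee\theta\mid\sigma\in\Sigma,\ \theta\in\Theta\}.$$

If $\Sigma\le\Theta$, every logic that refutes $\Theta$ refutes $\Sigma$. So the lower set is the less coherent one. The two operations are the familiar ways of expressing 'both' and 'either' for theories. The only independence they involve is disjointness of vocabulary.

### 2.2 Tables

A *table* $M$ is a matrix of 0s and 1s, with finite nonempty sets $R_M$ of rows and $C_M$ of columns. The table of a set of sentences is its truth table, with the sentences as rows and the valuations of their atoms as columns. A set of rows is *consistent* if some column makes them all true. A table is consistent if the set of all its rows is.

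For tables, $M\le N$ means that there are maps $f:R_N\to R_M$ and $g:C_M\to C_N$ with
$$M(f(i),j)\le N(i,g(j))\qquad\text{for all } i\in R_N,\ j\in C_M.$$
These are finite Galois–Tukey connections; see Blass (2010) for this order and the duality used below.

**Fact 3.**

(a) $M\le N$ iff some $f:R_N\to R_M$ takes inconsistent sets of rows to inconsistent sets of rows.

(b) $\Sigma\le\Theta$ iff the same holds of their tables.

(c) Every table is equivalent to the table of a set of sentences.

*Proof.* (a) Given $f$ and $g$, if $f[S]$ is true at $j$ then $S$ is true at $g(j)$. Conversely, suppose $f$ preserves inconsistency. For each $j$, the set $\{i\mid M(f(i),j)=1\}$ has a consistent image and so is consistent. Let $g(j)$ be a column making it true.

(b) Given $e$, let $f(\theta)$ be a member of $\Sigma$ entailing $e\theta$. Let $g(w)$ give each atom $q$ the value of $e(q)$ at $w$, counting atoms foreign to $\Sigma$ as false. Conversely, given $f$ and $g$, let $e(q)$ be a sentence true at just those $w$ for which $g(w)$ makes $q$ true. Then $f(\theta)$ entails $e\theta$.

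(c) Choose consistent, mutually exclusive and jointly exhaustive sentences $\theta_j$ for $j\in C_M$. Represent row $i$ by $\bigvee\{\theta_j\mid M(i,j)=1\}$. The resulting table differs from $M$ only in repetitions of rows and columns. ∎

From now on we move freely between sets and tables. The table $M\wedge N$ has rows $R_M\times R_N$ and columns $C_M\times C_N$, and each entry is the minimum of the two corresponding entries. For $M\vee N$ we take the maximum. Both operations are associative and commutative up to $\equiv$, and both preserve $\le$, by taking products of maps. We write $M^{\wedge n}$ and $M^{\vee n}$ for the $n$-fold powers.

The *dual* of $M$ is the table $M^*(j,i)=1-M(i,j)$, in which sentences and valuations exchange roles. Directly from the definitions,
$$M^{**}=M,\qquad (M\wedge N)^*=M^*\vee N^*,\qquad M\le N\ \text{ iff }\ N^*\le M^*.$$

### 2.3 Three measures

Each explanation in the introduction has its own measure. Let $\kappa(M)$ be the least size of an inconsistent set of rows. Let $\ell(M)$, the *level* of Schotch and Jennings (1980), be the least number of consistent sets of rows whose union is $R_M$. Either is $\infty$ if there is no such number. Finally, Knight's (2002) measure is the *value*
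$$v(M)=\max_P\min_i\sum_jP(j)M(i,j)=\min_\lambda\max_j\sum_i\lambda(i)M(i,j).$$
Here $P$ ranges over distributions on columns and $\lambda$ over distributions on rows. The equality is the minimax theorem (von Neumann 1928). We call $P$ and $\lambda$ *optimal* when they attain the value.

The value is rational, being the optimum of a rational linear program. It is 1 iff $M$ is consistent, and 0 iff $M$ has a row of zeros.

**Fact 4.**

(a) If $M\le N$, then $v(M)\le v(N)$ and $\kappa(M)\le\kappa(N)$.

(b) $v(M^*)=1-v(M)$ and $\kappa(M^*)=\ell(M)$.

(c) $v(M\wedge N)=v(M)v(N)$ and $1-v(M\vee N)=(1-v(M))(1-v(N))$.

(d) $\kappa(M\wedge N)=\min(\kappa(M),\kappa(N))$.

*Proof.* (a) Push an optimal $P$ forward along $g$, and use Fact 3(a).

(b) The first claim comes from the two expressions for $v$. For the second, a set of rows of $M^*$ is inconsistent iff each row of $M$ is true at one of the corresponding columns.

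(c) For $\wedge$, the product of optimal column distributions gives the lower bound, and the product of optimal row distributions gives the upper bound. The claim for $\vee$ follows by (b).

(d) A set of rows of $M\wedge N$ is consistent iff both its projections are. ∎

### 2.4 Lotteries

Let $[k]=\{1,\dots,k\}$. The table $L_k$ has rows and columns $[k]$, with $L_k(i,j)=1$ iff $i\ne j$. It says of each ticket in a $k$-ticket lottery that it loses. Its dual $W_k$ says of each that it wins. We have
$$L_m\vee L_k\equiv L_{mk},\qquad L_2\equiv W_2\equiv\{p,\neg p\}.$$
By Fact 3(a), every minimally inconsistent set with $k$ members is equivalent to $L_k$. For example, the set $\{p,\ p\supset q,\ \neg q\}$ associated with modus ponens is equivalent to $L_3$.

More generally, $T_{a,k}$ says of each ticket that it wins, in a lottery with $a$ winners. Its rows are $[k]$, its columns are the $a$-element subsets of $[k]$, and its entries record membership. Uniform distributions show that $v(T_{a,k})=a/k$, so every rational in $[0,1]$ is a value. For $a<k$ we have $\kappa(T_{a,k})=a+1$. Note that $W_k\equiv T_{1,k}$ and $L_k\equiv T_{k-1,k}$.

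The next lemma compares arbitrary tables with lotteries. Part (b) is a simple use of perfect hashing. Part (f) is the random covering argument familiar from McEliece and Posner (1971) and Lovász (1975).

**Lemma 5.**

(a) $M\le L_k$ iff $\kappa(M)\le k$.

(b) If $\kappa(M)\ge k$, then $L_k^{\wedge n}\le M$ for some $n$.

(c) If $\ell(M)>n$, then $M\le L_k^{\wedge n}$ for some $k$.

(d) If $M$ is inconsistent, then $\ell(M^{\wedge n})>n$.

(e) $\kappa(M\vee L_k)=k\cdot\kappa(M)$.

(f) If $v(M)<\frac12$, then $M^{\vee n}\le L_{2^{n-1}}$ for all large $n$.

*Proof.* (a) Apply Fact 3(a), noting that the only inconsistent set of rows of $L_k$ is $[k]$.

(b) List all maps $h_1,\dots,h_n$ from $R_M$ to $[k]$, and put $f(i)=(h_1(i),\dots,h_n(i))$. An inconsistent $S\subseteq R_M$ has at least $k$ members, so some $h_r$ maps it onto $[k]$. Then $f[S]$ is inconsistent, and Fact 3(a) applies.

(c) Identify $C_M$ with $[k]$. Since $\ell(M)>n$, for any columns $j_1,\dots,j_n$ there is a row $f(j_1,\dots,j_n)$ false at all of them. Put $g(j)=(j,\dots,j)$. If $f(j_1,\dots,j_n)$ is true at $j$, then $j$ differs from every $j_r$. So the row $(j_1,\dots,j_n)$ of $L_k^{\wedge n}$ is true at $g(j)$.

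(d) Take any $n$ columns of $M^{\wedge n}$. Choose a row $i_r$ of $M$ false at the $r$th coordinate of the $r$th column. Then $(i_1,\dots,i_n)$ is false at all $n$ columns.

(e) Let $S$ be a set of rows of $M\vee L_k$, and let $S_h=\{i\mid(i,h)\in S\}$. The column $(j,h)$ makes $S$ true iff $j$ makes $S_h$ true. So $S$ is inconsistent iff all $k$ of the sets $S_h$ are.

(f) Put $q=1-v(M)>\frac12$ and take an optimal $\lambda$. A row of $M^{\vee n}$ drawn from $\lambda^n$ is false at any given column with probability at least $q^n$. Draw $2^{n-1}$ rows independently. The probability that some column makes them all true is at most
$$|C_M|^n\exp\bigl(-\tfrac12(2q)^n\bigr),$$
which is below 1 for large $n$. For such $n$ we have $\kappa(M^{\vee n})\le2^{n-1}$, and (a) applies. ∎

## 3 Gradings

### 3.1 Definition

**Definition 6.** A *grading* is a total preorder $\preceq$ on sets of sentences such that:

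- (G1) if $M\le N$, then $M\preceq N$;
- (G2) if $M\preceq N$, then $M\wedge K\preceq N\wedge K$ and $M\vee K\preceq N\vee K$.

Write $\prec$ for its strict part. A grading is *broad* if $X\prec Y$ for some $X,Y$ with $\kappa(X)\ge5$ and $\ell(Y)\ge5$. It is *gradual* if for every inconsistent $M$ there is an inconsistent $N$ with $M\prec N\wedge N$.

Any chain of logics gives a total preorder satisfying (G1): put $M\preceq N$ when every logic in the chain that refutes $N$ refutes $M$. So the substantive requirement is (G2). It allows unrelated material to erase a difference in coherence, but not to create or reverse one. Replacing one factor at a time, we see that $M\preceq N$ implies $M^{\wedge n}\preceq N^{\wedge n}$ and $M^{\vee n}\preceq N^{\vee n}$.

Gradualness expresses the idea that classical logic is only a limit. However demanding a standard short of consistency may be, there is an inconsistency slight enough that two independent instances of it still pass.

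The ranking by $v$ is a grading, by Fact 4. Every grading also has a *dual* grading, in which $M\preceq^*N$ iff $N^*\preceq M^*$. By Fact 4(b), the dual of a broad grading is broad.

### 3.2 Beyond four

We first show that no grading can draw a line at inconsistencies of a fixed size greater than four.

**Lemma 7.** Let $\preceq$ be a grading and $m$ a positive integer. If $\kappa(X)\ge5$, there is $X'\preceq X$ with $\kappa(X')\ge m$. If $\ell(Y)\ge5$, there is $Y'$ with $Y\preceq Y'$ and $\ell(Y')\ge m$.

*Proof.* The second claim is the first for the dual grading. Suppose the first fails. Then $\kappa$ has a finite maximum $s\ge5$ on $\{X'\mid X'\preceq X\}$, attained at some $X_0$. By Lemma 5(b), choose $n$ with $L_s^{\wedge n}\le X_0$. If $M\preceq N$ and $\kappa(N)\le s$, then
$$M^{\wedge n}\preceq N^{\wedge n}\le L_s^{\wedge n}\le X_0\preceq X,$$
so $\kappa(M)=\kappa(M^{\wedge n})\le s$. Thus:
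$$\text{if } M\preceq N \text{ and } \kappa(N)\le s,\ \text{ then } \kappa(M)\le s.\tag{1}$$

Let $A=T_{2,s}$ and $B=T_{s-3,s}$. No column of $A\vee B$ makes more than $s-1$ of the $s$ rows $(i,i)$ true, so $\kappa(A\vee B)\le s$. But by Lemma 5(e),
$$\kappa(L_2\vee B)=2(s-2)>s.$$
By (G2) and (1), we cannot have $L_2\preceq A$.

Now let $h=\lfloor s/2\rfloor$. By Lemma 5(e) again,
$$\kappa(L_2\vee L_h)=2h\le s<3h=\kappa(A\vee L_h).$$
So we cannot have $A\preceq L_2$ either. This contradicts totality. ∎

It follows that a broad grading never stops distinguishing between lotteries.

**Lemma 8.** In a broad grading, $L_m\prec L_{2m}$ for every $m$.

*Proof.* Suppose $L_{2m}\preceq L_m$. Disjoining both sides with $L_{2^r}$ gives $L_{2^{r+1}m}\preceq L_{2^rm}$ for every $r$. Since any $L_k$ is $\le L_{2^rm}$ for large $r$, we get $L_k\preceq L_m$ for all $k$.

Let $X\prec Y$ witness breadth. By Lemma 7 and Lemma 5(b), there are $X'\preceq X$ and $n$ with $L_m^{\wedge n}\le X'$. By Lemma 7 and Lemma 5(c), for this $n$ there are $Y'$ and $k$ with $Y\preceq Y'\le L_k^{\wedge n}$. Then
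$$Y\preceq Y'\le L_k^{\wedge n}\preceq L_m^{\wedge n}\le X'\preceq X,$$
a contradiction. ∎

### 3.3 Representation

**Theorem 9.** For any grading $\preceq$, the following are equivalent:

(i) $L_5\prec L_{20}^{\wedge4}$;

(ii) $\preceq$ is broad;

(iii) $\preceq$ is gradual;

(iv) whenever $v(M)<v(N)$, we have $M\prec N$.

*Proof.* Condition (iv) implies (i), since $\frac45<(\frac{19}{20})^4$. It implies (iii), by taking $N=L_k$ for large $k$. Condition (i) implies (ii) by Lemma 5(d). Given (iii), choose inconsistent $N$ and $N'$ with $L_5\prec N\wedge N$ and $N\prec N'\wedge N'$. Then $L_5\prec(N')^{\wedge4}$, and Lemma 5(d) again gives (ii).

It remains to derive (iv) from (ii). Suppose $v(M)<\frac12$. If $L_2\preceq M$, then for large $n$, Lemma 5(f) gives
$$L_{2^n}\equiv L_2^{\vee n}\preceq M^{\vee n}\le L_{2^{n-1}},$$
contrary to Lemma 8. So $M\prec L_2$. The same reasoning applies to the dual grading, and $L_2^*\equiv L_2$. Hence:
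$$\text{if } v(M)<\tfrac12<v(N),\ \text{ then } M\prec L_2\prec N.\tag{2}$$

Now take any $M,N$ with $v(M)<v(N)$, and a rational $r$ strictly between their values. If $r\ge\frac12$, let $\circ$ be $\wedge$ and choose $K$ with $v(K)=\frac1{2r}$. If $r<\frac12$, let $\circ$ be $\vee$ and choose $K$ with $1-v(K)=\frac1{2(1-r)}$. In both cases, Fact 4(c) gives
$$v(M\circ K)<\tfrac12<v(N\circ K).\tag{3}$$
By (2), $M\circ K\prec N\circ K$. So (G2) excludes $N\preceq M$, and $M\prec N$. ∎

Knight's ranking is therefore the coarsest gradual grading, and any other can only break its ties. The result can also be put in the form of Cox's theorem.

**Corollary 10.** Let $c$ map sets of sentences into a linear order, with $c(M)\le c(N)$ whenever $M\le N$, and with $c(L_5)<c(L_{20}^{\wedge4})$. Suppose
$$c(M\wedge N)=F(c(M),c(N)),\qquad c(M\vee N)=G(c(M),c(N))$$
for nondecreasing $F$ and $G$. Then there is a nondecreasing function $\rho$ on the range of $c$ with $\rho\circ c=v$. On that range,
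$$\rho(F(x,y))=\rho(x)\rho(y),\qquad \rho(G(x,y))=\rho(x)+\rho(y)-\rho(x)\rho(y).$$

*Proof.* The ranking by $c$ is a grading satisfying (i). So $c(M)\le c(N)$ implies $v(M)\le v(N)$, and $\rho(c(M))=v(M)$ defines a nondecreasing function. The equations follow from Fact 4(c). ∎

## 4 Separable logics

So far we have assumed a whole ranking. But a single logic already compares sets, by how they fare in combination with others. Call a *context* any composite of finitely many maps of the forms $M\mapsto M\wedge K$ and $M\mapsto M\vee K$. The identity counts as a context.

**Definition 11.** A logic is *separable* if, for all contexts $C,D$ and sets $M,N$, whenever it refutes both $C(M)$ and $D(N)$, it refutes $C(N)$ or $D(M)$.

A failure of separability is a reversal: one context finds $M$ worse than $N$, and another finds $N$ worse than $M$. Conditions of this shape are standard in measurement theory (Ducamp and Falmagne 1969).

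**Fact 12.** A logic is separable iff the sets it refutes form an initial segment (a downward closed class) of some grading.

*Proof.* Suppose they form an initial segment. If $N\preceq M$ then $C(N)\preceq C(M)$, and if $M\preceq N$ then $D(M)\preceq D(N)$. Separability follows.

Conversely, put $M\preceq N$ iff, for every context $C$, the logic refutes $C(M)$ if it refutes $C(N)$. This is a preorder, and separability says that it is total. It satisfies (G1) because contexts preserve $\le$, and (G2) because contexts compose. The identity context shows that the refuted sets form an initial segment. ∎

**Theorem 13.** Every separable logic satisfies at least one of the following:

(A) every set it refutes has an inconsistent subset with at most four members;

(B) every set it tolerates is a union of at most four consistent sets;

(C) there is $t\in(0,1)$ such that it refutes every $\Sigma$ with $v(\Sigma)<t$ and tolerates every $\Sigma$ with $v(\Sigma)>t$.

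In case (C), the number $t$ is unique, and neither (A) nor (B) holds.

*Proof.* Take a grading as in Fact 12, and suppose (A) and (B) fail. Then some $X$ with $\kappa(X)\ge5$ is refuted, and some $Y$ with $\ell(Y)\ge5$ is tolerated. So $X\prec Y$, and the grading is broad.

Let $t$ be the supremum of the values of refuted sets. Sets of greater value are tolerated. By Theorem 9, a set of smaller value lies below a refuted set, and so is refuted. Since $X$ has no row of zeros and $Y$ is inconsistent, $0<v(X)\le t\le v(Y)<1$.

Uniqueness holds because every rational in $[0,1]$ is a value. Finally, if (C) holds and $k$ is large, then $T_{4,k}$ is refuted and $T_{4,k}^*$ is tolerated. As $\kappa(T_{4,k})=\ell(T_{4,k}^*)=5$, both (A) and (B) fail. ∎

We call a logic *broad* if it satisfies neither (A) nor (B). For a broad separable logic, we call $t$ its *threshold*. Two verdicts are enough to establish breadth. For instance, a logic is broad if it refutes
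$$\{p_1,\ p_2,\ p_3,\ p_4,\ \neg(p_1\wedge p_2\wedge p_3\wedge p_4)\}$$
but tolerates believing that every ticket loses in each of four million-ticket lotteries.

Sets whose value is exactly $t$ can be handled by asking that one kind of verdict survive a small enough disturbance.

**Definition 14.** A logic is *closed* if, whenever it refutes $M$, it refutes $M\vee W_k$ for some $k$. It is *open* if, whenever it tolerates $M$, it tolerates $M\wedge L_k$ for some $k$.

**Fact 15.** A broad separable logic with threshold $t$ is closed iff it refutes exactly the sets with $v<t$. It is open iff it refutes exactly the sets with $v\le t$. If $t$ is irrational, it is both.

*Proof.* By Fact 4(c), both $v(M\vee W_k)$ and $v(M\wedge L_k)$ tend to $v(M)$. This gives the right-to-left directions. If $v(M)=t$, then $v(M\wedge L_k)<t<v(M\vee W_k)$ for every $k$. So a closed logic tolerates $M$, and an open logic refutes it. The last claim holds because values are rational. ∎

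## 5 Symmetric consequence

Say that a logic obeys the *negation rule* when $\Gamma\vdash\Delta,\phi$ iff $\neg\phi,\Gamma\vdash\Delta$. In such a logic, refutation determines all of validity.

Each initial segment $I$ of a grading gives an example: put $\Gamma\vdash_I\Delta$ iff $\Gamma\cup\neg\Delta\in I$. This is a logic by (G1), and it is separable by Fact 12. In particular, $\mathsf S_\alpha$ is $\vdash_I$ for $I=\{\Sigma\mid v(\Sigma)\notin\alpha\}$ (Égré and Ripley 2024, §7.1).

**Theorem 16.** If $\vdash$ is a broad separable logic with threshold $t$ that obeys the negation rule, then
$$\mathsf S_{[t,1]}\ \subseteq\ {\vdash}\ \subseteq\ \mathsf S_{(t,1]}.$$
If $t$ is irrational, all three coincide. The symmetric consequence relations with thresholds in $(0,1)$ are exactly the broad separable logics that obey the negation rule and are closed or open.

*Proof.* The empty argument belongs to none of these relations, since each tolerates some set. For any other argument, repeated use of the negation rule shows that $\Gamma\vdash\Delta$ iff $\Gamma\cup\neg\Delta$ is refuted. The inclusions then follow from Theorem 13. By Fact 15, the first is an equality if $\vdash$ is closed, the second if it is open, and both if $t$ is irrational.

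Conversely, let $\alpha$ have its threshold in $(0,1)$. We have seen that $\mathsf S_\alpha$ is separable and obeys the negation rule. It satisfies (C), so it is broad, and it is closed or open by Fact 15. ∎

Égré and Ripley show that their symmetric relations approach classical logic gradually. We can now give a converse: subject to (G2), and apart from ties, nothing else does.

**Corollary 17.** Let $\preceq$ be a gradual grading, and let $I$ range over its nonempty initial segments that contain no consistent set. Every symmetric consequence relation is some $\vdash_I$. Every $\vdash_I$ is classical consequence, or is $\mathsf S_{(0,1]}$, or lies between $\mathsf S_{[t,1]}$ and $\mathsf S_{(t,1]}$ for some $t\in(0,1)$.

*Proof.* By Theorem 9, each class $\{\Sigma\mid v(\Sigma)\notin\alpha\}$ is such a segment. Given $I$, let $t=\sup v[I]$. By the same theorem, $I$ contains every set of value below $t$, and it contains none of value above $t$. If $t=1$, then $I$ is the class of inconsistent sets. If $t=0$, it is the class of sets of value 0, since these are all equivalent under $\equiv$. ∎

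## 6 Preservation consequence

We now drop the negation rule and require *transitivity*: if $\Gamma\vdash\Delta,\phi$ and $\phi,\Gamma\vdash\Delta$, then $\Gamma\vdash\Delta$. Separability and breadth concern only arguments without conclusions. Transitivity extends their effect to all arguments.

One variant of preservation will be useful.

**Definition 18.** For $t\in(0,1)$, an argument belongs to the *strict preservation* relation $\mathsf P^\circ_t$ unless some distribution gives all its premises probability above $t$ and all its conclusions probability below $t$.

This relation includes both $\mathsf P_{[t,1]}$ and $\mathsf P_{(t,1]}$. It simply discounts counterexamples that put a premise or conclusion exactly on the threshold.

The idea of the next lemma is to strengthen the premises until no room is left for any conclusion. The set we use is the one with which Égré and Ripley (2024, §6.2) separate open from closed thresholds.

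**Lemma 19.** Let $0<t\le r<1$, with $r$ rational. Let $P$ be a rational-valued distribution on the valuations of the atoms in $\Gamma\cup\Delta$. Suppose that $P(\gamma)\ge r$ for every $\gamma\in\Gamma$, and that for every $\delta\in\Delta$,
$$r-t<\min(r,1-r)\,\bigl(t-P(\delta)\bigr).\tag{4}$$
Then there is a set $\Sigma$ such that:

- $v(\Sigma)\ge r$;
- each member of $\Gamma$ is entailed by a member of $\Sigma$;
- $v(\Sigma\cup\{\delta\})<t$ for every $\delta\in\Delta$.

*Proof.* Choose a positive integer $b$ such that $rb$ and all the numbers $bP(w)$ are integers. Using fresh atoms, choose consistent and mutually exclusive $\theta_1,\dots,\theta_b$, exactly $bP(w)$ of which entail the state description of each valuation $w$. Let $\Sigma$ consist of all disjunctions of $rb$ distinct $\theta_i$. Giving each $\theta_i$ probability $1/b$ shows that $v(\Sigma)\ge r$. Each $\gamma$ is entailed by at least $rb$ of the $\theta_i$, and so by a member of $\Sigma$.

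Fix $\delta\in\Delta$ and put $d=P(\delta)$, noting that $d<t$ by (4). Let $D$ be the set of the $db$ indices $i$ for which $\theta_i$ entails $\delta$. The other $\theta_i$ entail $\neg\delta$. Suppose that some distribution $Q$ gives every member of $\Sigma\cup\{\delta\}$ probability at least $t$.

Choose a member of $\Sigma$ uniformly from among those using as few indices in $D$ as possible. Each index in $D$ is used with probability $x$, and each other index with probability $y$, where
$$(x,y)=\Bigl(0,\ \frac r{1-d}\Bigr)\ \text{ if } r\le1-d,\qquad (x,y)=\Bigl(1-\frac{1-r}d,\ 1\Bigr)\ \text{ otherwise}.$$
In both cases $x+(y-x)(1-d)=r$ and $y-x\ge\min(r,1-r)$. Since $\sum_{i\notin D}Q(\theta_i)\le Q(\neg\delta)\le1-t$, the expected $Q$-probability of the chosen sentence is
$$x\sum_iQ(\theta_i)+(y-x)\sum_{i\notin D}Q(\theta_i)\ \le\ x+(y-x)(1-t)\ =\ r-(y-x)(t-d).$$
By (4) this is below $t$, contrary to the choice of $Q$. ∎

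**Theorem 20.** Let $\vdash$ be a transitive, broad and separable logic with threshold $t$. Then ${\vdash}\subseteq\mathsf P_t^\circ$. If $\vdash$ is closed, then ${\vdash}\subseteq\mathsf P_{[t,1]}$.

*Proof.* Suppose $\Gamma\succ\Delta$ is not in $\mathsf P_t^\circ$, or else that $\vdash$ is closed and the argument is not in $\mathsf P_{[t,1]}$. We show that $\Gamma\nvdash\Delta$.

Take a counterexample of the relevant kind, and a rational $d_0<t$ that bounds the probabilities it gives to the conclusions. Maximize $z\le1$ over distributions $P$ on the valuations of the argument's atoms, subject to $P(\gamma)\ge z$ for all $\gamma\in\Gamma$ and $P(\delta)\le d_0$ for all $\delta\in\Delta$. This linear program has a rational optimum $(P,z)$ with $z\ge t$. In the first case, $z>t$.

If $z>t$, choose a rational $r\in(t,z)$ close enough to $t$ for (4) to hold. If $z=t$, then $\vdash$ is closed and $t$ is rational, and we put $r=t$. Either way, $\vdash$ tolerates the set $\Sigma$ given by Lemma 19, and refutes each $\Sigma\cup\{\delta\}$.

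If $\Gamma\vdash\Delta$, then $\Sigma\vdash\Delta$ by Definition 1. Monotonicity and transitivity let us remove the conclusions one at a time, leaving $\Sigma\vdash\emptyset$. This is a contradiction. ∎

**Corollary 21.** Order logics by inclusion.

(a) The maximal logics among those that are transitive, broad and separable are exactly the $\mathsf P_t^\circ$ with $0<t<1$.

(b) The maximal logics among those that are transitive, broad, separable and closed are exactly the $\mathsf P_{[t,1]}$ with $0<t<1$.

For irrational $t$, we have $\mathsf P_t^\circ=\mathsf P_{[t,1]}$.

*Proof.* These relations are logics, for the reasons given in Section 2.1. The first refutes just the sets with $v\le t$, and the second just those with $v<t$. So both are broad and separable, and the second is closed.

Both are also transitive. For $\mathsf P_{[t,1]}$, a counterexample to $\Gamma\succ\Delta$ is a counterexample to $\phi,\Gamma\succ\Delta$ or to $\Gamma\succ\Delta,\phi$. The same holds for $\mathsf P_t^\circ$ unless $P(\phi)=t$. In that case, first mix in a small weight on a valuation making $\phi$ true, which preserves the finitely many strict inequalities.

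By Theorem 20, it remains to check that no member of either family is included in another. Let $t<t'$. If $t<v(\Sigma)<t'$, then $\Sigma\succ\emptyset$ is valid at $t'$ and not at $t$. If $1-t'<v(\Theta)<1-t$, then $\emptyset\succ\neg\Theta$ is valid at $t$ and not at $t'$. (This is the argument of Égré and Ripley 2024, §6.2.)

Finally, for irrational $t$, the logic $\mathsf P_t^\circ$ is closed. So Theorem 20 gives $\mathsf P_t^\circ\subseteq\mathsf P_{[t,1]}$, and we have already noted the reverse inclusion. ∎

An argument $\Gamma\succ\Delta$ is in $\mathsf P_{(t,1]}$ iff $\neg\Delta\succ\neg\Gamma$ is in $\mathsf P_{[1-t,1]}$. So part (b), with the roles of premises and conclusions exchanged, also characterizes the preservation relations at open thresholds in $(0,1)$.

## 7 Properties of the assumptions

### 7.1 The number four

The bounds in Theorem 13 are the best possible. The reason is that small sets can be inconsistent in only a few ways.

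**Fact 22.** Any two tables with at most four rows are comparable under $\le$.

*Proof.* Adding rows of ones, we may assume there are exactly four rows. By Fact 3(a), only the pattern of inconsistent sets matters. Tables with a row of zeros lie below all others, so we set them aside. Call an inconsistent pair of rows a *clash*. We use two observations: $W_k\le M$ iff $\ell(M)\le k$, by the dual of Lemma 5(a); and $M\le W_k$ if $M$ has $k$ pairwise clashing rows.

If $M$ has no clash, then $\ell(M)\le2$, so $W_2\le M$. Up to renumbering, its pattern is fixed by the number of inconsistent triples and by whether $M$ itself is consistent. Any two such patterns can be numbered so that one includes the other. So the tables without clashes are comparable.

If $M$ has a clash, then $M\le W_2$. If $\ell(M)=2$, then $M\equiv W_2$. If $\ell(M)=4$, all pairs clash and $M\equiv W_4$. If $\ell(M)=3$ and three rows clash pairwise, then $M\equiv W_3$.

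In the remaining case, $\ell(M)=3$ and there is no triangle of clashes. Each of the three divisions of the rows into two pairs contains a clash. Three such clashes must form a triangle or share a row, so they share a row. There can be no further clashes, and the other three rows are jointly inconsistent, since $\ell(M)>2$. This fixes the pattern, and $W_4\le W_3\le M\le W_2$. ∎

**Fact 23.** Theorem 13 fails if 'four' is replaced by 'three' in either (A) or (B), even if the number in the other is raised arbitrarily.

*Proof.* Let $M^\flat$ be a $\le$-least table among those consisting of at most four rows of $M$. If $N'$ has at most four rows, then $M\le N'$ iff $M^\flat\le N'$, because $M\le M^\flat$ and a map from $R_{N'}$ has at most four values.

Put $M\preceq N$ iff $M^\flat\le N^\flat$. Equivalently, $M\le N'$ for every $N'$ consisting of at most four rows of $N$. This is a total preorder by Fact 22, and it satisfies (G1). For (G2), let $\circ$ be either operation. Any four rows of $N\circ K$ lie in $N'\circ K$ for some such $N'$, and $M\le N'$ gives $M\circ K\le N'\circ K$.

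So $\preceq$ is a grading, and $I=\{M\mid\kappa(M)\le4\}=\{M\mid M\preceq L_4\}$ is an initial segment. The separable logic $\vdash_I$ refutes $L_4$, which has no inconsistent triple. It tolerates every $L_5^{\wedge n}$, and these sets have arbitrarily high levels and arbitrarily low values. So it violates (A) with 'three', (B) with any number, and (C). The segment $\{M\mid\ell(M)\ge5\}$ of the dual grading gives the other example. ∎

### 7.2 The two connectives

Neither half of (G2) can be dropped. The ranking by $\kappa$ is total, satisfies (G1), and respects conjunction, by Fact 4. It also meets conditions (i)–(iii) of Theorem 9. Yet it ranks $T_{2,5}$, of value $\frac25$, above $L_2$, of value $\frac12$. Its dual, the ranking by decreasing level, respects disjunction and is broad, and likewise violates (iv).

### 7.3 Ties

Nor can the condition 'closed or open' be dropped from Theorem 16.

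**Fact 24.** Some broad separable logic obeying the negation rule lies strictly between $\mathsf S_{[1/2,1]}$ and $\mathsf S_{(1/2,1]}$.

*Proof.* Call a table *dyadic* if it has an optimal column distribution whose values are dyadic rationals. Rank tables by value, and break ties in favor of dyadic tables. Pushing distributions forward shows that (G1) holds.

Suppose $v(M),v(K)>0$. A product of optimal column distributions is optimal for $M\wedge K$. Conversely, let $P$ be optimal for $M\wedge K$, and let $\lambda$ be an optimal row distribution for $K$. For every row $i$ of $M$,
$$v(M)v(K)\le\sum_h\lambda(h)P(i\wedge h)\le v(K)P(i).$$
So the marginal of $P$ on $C_M$ is optimal, and likewise that on $C_K$. Thus $M\wedge K$ is dyadic iff both $M$ and $K$ are. When $v(M),v(K)<1$, the same holds for $M\vee K$, using
$$(1-v(M))(1-v(K))\ge\sum_h\lambda(h)P(\neg i\wedge\neg h)\ge(1-v(K))P(\neg i).$$
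All tables of value 0 or 1 are dyadic. Together with Fact 4(c), these observations give (G2).

Let $I=\{M\mid M\prec L_2\}$. Then $\vdash_I$ is separable and satisfies (C) with $t=\frac12$. It tolerates $L_2$. But it refutes $L_3\wedge L_4$, which also has value $\frac12$, because the only optimal distribution for $L_3$ is uniform. ∎

### 7.4 Comparability

Someone who doubts that all inconsistencies are comparable may reject totality. There is a second route to Knight's measure, which replaces totality and (G2) by cancellation.

**Theorem 25.** Let $\sqsubseteq$ be the least transitive relation that includes $\le$ and obeys these rules:

- if $M\wedge K\sqsubseteq N\wedge K$ and no member of $K$ is contradictory, then $M\sqsubseteq N$;
- if $M\vee K\sqsubseteq N\vee K$ and $K$ is inconsistent, then $M\sqsubseteq N$.

Then $v(M)<v(N)$ implies $M\sqsubseteq N$, and $M\sqsubseteq N$ implies $v(M)\le v(N)$.

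*Proof.* The ranking by $v$ obeys the rules, which gives the second claim. The rules are dual to each other, so $M\sqsubseteq N$ iff $N^*\sqsubseteq M^*$.

Suppose $v(N)>\frac12$. By Lemma 5(f), $(N^*)^{\vee n}\le L_2^{\vee n}$ for some $n$, and so $L_2^{\wedge n}\le N^{\wedge n}$. We now use the catalyst construction of Duan et al. (2005). Write $\oplus$ for the block-diagonal sum of tables, with zeros outside the blocks. It preserves $\le$, and $\wedge$ distributes over it. Reading a zeroth power as the table with the single entry 1, put
$$K=\bigoplus_{i=0}^{n-1}\bigl(L_2^{\wedge i}\wedge N^{\wedge(n-1-i)}\bigr).$$
The tables $L_2\wedge K$ and $N\wedge K$ have the same blocks, except that the first has $L_2^{\wedge n}$ where the second has $N^{\wedge n}$. Hence $L_2\wedge K\le N\wedge K$. Since $K$ has no row of zeros, $L_2\sqsubseteq N$.

Dually, $v(M)<\frac12$ implies $M\sqsubseteq L_2$. Now take any $M,N$ with $v(M)<v(N)$, and choose $\circ$ and $K$ as in (3). Then $M\circ K\sqsubseteq L_2\sqsubseteq N\circ K$. This $K$ has positive value if $\circ$ is $\wedge$, and value below 1 if $\circ$ is $\vee$, so it may be cancelled. ∎

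## 8 Conclusion

Symmetric and preservation consequence were introduced as two ways of using probabilities to define validity. We have shown that, at thresholds in $(0,1)$, they can be reached without assuming probabilities at all. A separable logic that goes beyond both four-membered inconsistencies and four-part fragmentation already has a probability threshold. Apart from cases on that threshold, the choice between the two families is then a choice between structural principles. The negation rule yields one, and maximal strength compatible with transitivity yields the other.

The argument also has a reading outside logic. A table is a two-person game in which one player wins and the other loses, and $\wedge$ and $\vee$ are two ways of playing a pair of games at once. Theorem 9 recovers the strict ordering of such games by minimax value from ordinal axioms in which mixed strategies do not appear.

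Three questions remain open here. We have not classified the ways in which a broad grading can break ties. We have not classified the separable logics in cases (A) and (B). And we do not know whether Theorem 13 survives when separability is required only for contexts consisting of a single conjunction or disjunction.

## References

Adams, E. W. (1998). *A Primer of Probability Logic*. CSLI Publications.

Blass, A. (2010). Combinatorial cardinal characteristics of the continuum. In *Handbook of Set Theory*, 395–489. Springer.

Cox, R. T. (1946). Probability, frequency and reasonable expectation. *American Journal of Physics*, 14:1–13.

Duan, R., Feng, Y., Li, X., and Ying, M. (2005). Multiple-copy entanglement transformation and entanglement catalysis. *Physical Review A*, 71:042319.

Ducamp, A. and Falmagne, J.-C. (1969). Composite measurement. *Journal of Mathematical Psychology*, 6:359–390.

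Égré, P. and Ripley, E. (2024). Probabilistic consequence relations. arXiv:2411.18849.

Fritz, T. (2017). Resource convertibility and ordered commutative monoids. *Mathematical Structures in Computer Science*, 27:850–938.

Halpern, J. Y. (1999). A counterexample to theorems of Cox and Fine. *Journal of Artificial Intelligence Research*, 10:67–85.

Knight, K. (2002). Measuring inconsistency. *Journal of Philosophical Logic*, 31:77–98.

Kraft, C. H., Pratt, J. W., and Seidenberg, A. (1959). Intuitive probability on finite sets. *Annals of Mathematical Statistics*, 30:408–419.

Lovász, L. (1975). On the ratio of optimal integral and fractional covers. *Discrete Mathematics*, 13:383–390.

McEliece, R. J. and Posner, E. C. (1971). Hide and seek, data storage, and entropy. *Annals of Mathematical Statistics*, 42:1706–1716.

Paris, J. B. (1994). *The Uncertain Reasoner's Companion*. Cambridge University Press.

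Paris, J. B. (2004). Deriving information from inconsistent knowledge bases: A completeness theorem for ${}^\eta\triangleright_\eta$. *Logic Journal of the IGPL*, 12:345–353.

Schotch, P. K. and Jennings, R. E. (1980). Inference and necessity. *Journal of Philosophical Logic*, 9:327–340.

Scott, D. (1964). Measurement structures and linear inequalities. *Journal of Mathematical Psychology*, 1:233–247.

Van Horn, K. S. (2017). From propositional logic to plausible reasoning: A uniqueness theorem. arXiv:1706.05261.

von Neumann, J. (1928). Zur Theorie der Gesellschaftsspiele. *Mathematische Annalen*, 100:295–320.

Zuiddam, J. (2019). The asymptotic spectrum of graphs and the Shannon capacity. *Combinatorica*, 39:1173–1184.
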